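# THE POISSON BRACKET AND FIRST INTEGRALS IN THE GENERALIZED PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton's equations say that every function $K$ on phase space changes at the rate $K_t+\{K,H\}$. A version of this law, with the bracket computed almost everywhere, is shown to be necessary for optimality in the generalized problem of Bolza when the Lagrangian is convex in the velocity and has an Aubin continuous epigraph. Outside the degenerate case, a single adjoint arc obeys the law for all Lipschitzian $K$, at almost every time where $H$ is either differentiable in the momentum or Lipschitzian and Clarke regular. A piecewise linear example shows that the law can fail at other times. For Lagrangians strictly convex in the velocity, it is strictly stronger than the sharpened Euler-Lagrange and Hamiltonian inclusions, and it forces every Lipschitzian first integral to be conserved. For a class of Lipschitzian Lagrangians, the exact Hölder exponent at which conservation of weak first integrals breaks down is also found. For mechanical Lagrangians it is $1/2$.

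**Key words.** Optimal control, nonsmooth analysis, problem of Bolza, Hamiltonian condition, Poisson bracket, first integral, Noether's theorem

**AMS subject classifications.** 49K05, 49K15, 49J52, 70H33

## 1. Introduction.

The extremals of a smooth variational problem can be described in three equivalent ways: by the Euler-Lagrange equation, by Hamilton's equations, and by the Poisson bracket. Two of these descriptions have been carried over to the generalized problem of Bolza,

$$(\mathcal P)\qquad \text{minimize }\ \Lambda[x]:=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt,$$

in which $x\colon[a,b]\to\mathbb R^n$ is an arc (an absolutely continuous function) and $l$ and $L$ may take the value $\infty$. For $L$ convex in the velocity, Loewen and Rockafellar [16] showed that, outside a degenerate case, a minimizer $\bar x$ has an adjoint arc $p$ with

$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}.\tag{1.1}$$

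Under their hypotheses a theorem of Rockafellar [20] makes this equivalent to

$$\dot p(t)\in\operatorname{co}\{w:(-w,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\},\tag{1.2}$$

where $H(t,x,p):=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$.

The third description says that along $\bar z=(\bar x,p)$, every function $K(t,x,p)$ satisfies

$$\frac{d}{dt}K=K_t+\{K,H\},\qquad \{K,H\}:=\langle\nabla_xK,\nabla_pH\rangle-\langle\nabla_pK,\nabla_xH\rangle.\tag{1.3}$$

This is the form that produces conservation laws. We ask what becomes of it in $(\mathcal P)$. In particular, if $K$ is Lipschitzian and the right side of (1.3) vanishes almost everywhere, must $K$ be constant along an optimal arc, for a suitable choice of $p$?

Conditions (1.1) and (1.2) do not settle this. A nonsmooth chain rule pairs gradients of $K$ and $H$ taken at different points, while the cancellation in $\{K,H\}$ occurs only between gradients taken at the same point. We therefore form the bracket first and pass to limits afterwards. Let $[K,H](t,z)$ be the closed interval whose endpoints are the essential lower and upper limits of $(K_t+\{K,H\})(t,z')$ as $z'\to z$. The condition to be studied is the *Poisson inclusion*

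$$\frac{d}{dt}K(t,\bar z(t))\in[K,H](t,\bar z(t)).\tag{1.4}$$

Our main result assumes convexity of $L$ in the velocity and Aubin continuity of its epigraph. Unless the degenerate conditions of [16] hold, it provides one adjoint arc that satisfies (1.4) for every Lipschitzian $K$, at almost every time where $H$ is differentiable in $p$ or is Lipschitzian and Clarke regular. The first case covers strictly convex Lagrangians. The second covers smooth control systems with compact control sets, singular arcs included. When the first case holds at almost every time, (1.4) implies (1.1) and (1.2). It is then equivalent to a statement involving neither subgradients nor convex hulls: $\bar z$ is a limit of arcs that avoid any prescribed null set and satisfy the classical equations of Hamilton up to vanishing errors.

Some restriction on $H$ is unavoidable. The Hamiltonian $|p|-|x|$ has neither property at the origin, and

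$$\{\,|p+x|-|x|,\ |p|-|x|\,\}=1\quad\text{almost everywhere},$$

although an optimal arc can rest there. Section 6 discusses this example and what can still be said without the restriction. Section 7 treats rougher first integrals when $L$ and $H$ are Lipschitzian and $\nabla_pH$ is Lipschitzian in $x$ and $\beta$-Hölder in $p$. The threshold for conservation is then exactly the Hölder exponent $1/(1+\beta)$ in $x$.

Since [16], the hypotheses behind (1.1) have been weakened considerably, and convexity has been removed, by Ioffe [12, 13], Vinter and Zheng [23], Clarke [6] and others. The adjoint relation in these works is still (1.1), together with the Weierstrass condition. Constancy of the Hamiltonian in autonomous problems is proved by a separate argument; see Palladino and Vinter [18] for refinements. For Lipschitzian metrics, Lange, Lytchak and Sämann [14] obtain the geodesic equation in Filippov's sense. Example 7.2 exhibits an arc that satisfies (1.1), (1.2), the Weierstrass condition and constancy of the Hamiltonian, but is excluded by (1.4).

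Integrals arising from symmetries of control systems were studied by Sussmann [22]. The interval $[K,H]$ is modelled on the set-valued Lie bracket of Rampazzo and Sussmann [19]. Commutation of nonsmooth Hamiltonians has been investigated in connection with Hamilton-Jacobi equations by Motta and Rampazzo [17], Cardin and Viterbo [4], and Davini and Zavidovique [8]. The necessity of (1.4) for optimality appears not to have been considered.

## 2. The Main Result.

Let $\bar x$ be an arc with $\Lambda[\bar x]$ finite. Fix $\varepsilon>0$, and put
$$\Omega_t:=\{x:|x-\bar x(t)|<\varepsilon\},\qquad \Omega:=\{(t,x):t\in[a,b],\ x\in\Omega_t\}.$$
The symbols $\hat\partial$, $\partial$, $\partial^\infty$ denote regular, limiting and singular subgradients, and $N_C$ the limiting normal cone, as in [21]. All are taken with $t$ fixed. The closed unit ball is $\mathbb B$. We write $z=(x,p)$ and $J(\xi_1,\xi_2)=(\xi_2,-\xi_1)$, so that $\{K,H\}=\langle\nabla K,J\nabla H\rangle$, with gradients taken in $z$.

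An *observable* is a real function $K(t,z)$ such that, for some constant $\lambda$ and integrable $m\ge0$,

$$|K(t,z)-K(t',z')|\le\lambda|z-z'|+\Big|\int_{t'}^t m\Big|.\tag{2.1}$$

It becomes Lipschitzian in the time variable $\int_a^t(1+m)$, so it is differentiable at almost every $(t,z)$. Any locally Lipschitzian function becomes an observable when cut off outside a bounded set.

Given an arc $p$, write $\bar z=(\bar x,p)$. Call a time $t$ *nonsingular* if $\dot{\bar x}(t)$ is the unique maximizer of $\langle p(t),\cdot\rangle-L(t,\bar x(t),\cdot)$. Under the hypotheses below, this means that $H(t,\bar x(t),\cdot)$ is differentiable at $p(t)$ with gradient $\dot{\bar x}(t)$. Call $t$ *regular* if $H(t,\cdot)$ is Lipschitzian near $\bar z(t)$ and regular at $\bar z(t)$ in the sense of Clarke [5].

**THEOREM 2.1.** *Assume* (H1)–(H4), *and let $\bar x$ minimize $\Lambda$ among the arcs with graph in $\Omega$. Then at least one of the following sets of conditions holds.*

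[Normal Conditions]: *There is an arc $p$ such that*

(a) *for almost every $t$, the vector $\dot{\bar x}(t)$ maximizes $\langle p(t),\cdot\rangle-L(t,\bar x(t),\cdot)$, and $(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial H(t,\bar z(t))$;*

(b) $(p(a),-p(b))\in\partial l(\bar x(a),\bar x(b))$;

(c) *for every observable $K$, the Poisson inclusion* (1.4) *holds at almost every time that is nonsingular or regular.*

[Degenerate Conditions]: *There is a nonzero arc $p$ such that*

(a$^\infty$) $\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial^\infty L(t,\bar x(t),\dot{\bar x}(t))\}$ *for almost every $t$;*

(b$^\infty$) $(p(a),-p(b))\in\partial^\infty l(\bar x(a),\bar x(b))$.

*In the normal case, at almost every nonsingular time, $H(t,\cdot)$ is Lipschitzian near $\bar z(t)$ and* (c) *implies* (1.1) *and* (1.2). *If almost every time is nonsingular, as happens when $L(t,\bar x(t),\cdot)$ is strictly convex on its domain, then* (c) *is equivalent to the following:*

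(c′) *for every null set $Z\subset[a,b]\times\mathbb R^{2n}$ there are arcs $z_k\to\bar z$ uniformly, with uniformly integrable derivatives, such that for almost every $t$ one has $(t,z_k(t))\notin Z$, the gradient $\nabla H(t,z_k(t))$ exists for all large $k$, and*
$$\dot z_k(t)-J\nabla H(t,z_k(t))\to0.$$

*Finally, if $L$ takes only the values $0$ and $\infty$, the alternative remains true with* (a$^\infty$) *replaced by* (a) *and* (c).

The last assertion covers abnormal extremals of differential inclusions. Apart from it, we make no improvement to the degenerate conditions of [16].

**Hypotheses.** Put $E(t,x):=\operatorname{epi}L(t,x,\cdot)$ and $\bar u(t):=\big(\dot{\bar x}(t),L(t,\bar x(t),\dot{\bar x}(t))\big)$.

(H1) The function $l\colon\Omega_a\times\Omega_b\to\mathbb R\cup\{\infty\}$ is lower semicontinuous.

(H2) The function $L\colon\Omega\times\mathbb R^n\to\mathbb R\cup\{\infty\}$ is Lebesgue $\times$ Borel measurable, and lower semicontinuous in $(x,v)$.

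(H3) Each function $L(t,x,\cdot)$ is convex.

(H4) There are positive integrable functions $\kappa$ and $\delta$, with $\kappa/\delta$ essentially bounded, such that for almost every $t$,
$$E(t,x)\cap(\bar u(t)+\delta(t)\mathbb B)\subseteq E(t,x')+\kappa(t)|x-x'|\mathbb B\qquad\forall x,x'\in\Omega_t.$$

Condition (H4) is the uniform Aubin property to which the subgradient growth condition of [16] is reduced in that paper, where it is labelled (h4). It has no requirement on velocities far from $\dot{\bar x}(t)$, and $H$ may take the value $\infty$.

**The Method of Proof.** We truncate the epigraph, as in [15], and mollify its support function in the state variable alone. Deriving necessary conditions by mollification is an idea that goes back to Warga [24]. The adjoint arcs of the smoothed problems converge to $p$, and no observable enters their construction.

Given $K$, we average it over a small box carried along the smoothed extremal. The failure of (1.3) for this average is a commutator of the kind studied by DiPerna and Lions [10]. Here $\nabla_xH$ is merely bounded, so their estimate is unavailable. The Hamiltonian structure nevertheless makes the commutator small when the box is much longer in $p$ than in $x$. The use of two scales is due to Bouchut [2]. At regular times we instead adapt the averaging kernel to $H$, in the spirit of Ambrosio [1]. These estimates are collected in Section 4.

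## 3. Proof of the Main Result.

We rely on one known necessary condition. It is the case $L_1=0$ of [16, Theorem 7.1], with a lower semicontinuous endpoint cost accommodated as in the proof of [16, Theorem 3.1].

**THEOREM 3.1** [15, 16]. *On a tube about an arc $z^*$, let $G(t,z)$ be nonempty, compact and convex, measurable in $t$, integrably bounded, and Lipschitzian in $z$ with integrable rank. Let $g(t,z,\cdot)$ be its support function. Suppose $z^*$ gives a finite minimum to a lower semicontinuous function $f(z(a),z(b))$ over the trajectories of $G$ in the tube. Then there are an arc $q$ and a number $\sigma\ge0$, not both zero, such that $(-\dot q,\dot z^*)\in\operatorname{co}\partial g(t,z^*,q)$ almost everywhere and $(q(a),-q(b),-\sigma)$ is a limiting normal to $\operatorname{epi}f$ at the point determined by $z^*$.*

**Truncation.** Fix $c\in(0,\varepsilon)$ with $c\kappa<\delta$ almost everywhere. For $|x-\bar x(t)|\le c/2$ put
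$$D(t):=\bar u(t)+c\kappa(t)\mathbb B,\qquad F(t,x):=E(t,x)\cap D(t).$$
By (H4),

$$E(t,x)\ \text{ contains a point within }\ \kappa(t)|x-\bar x(t)|\ \text{ of }\ \bar u(t).\tag{3.1}$$

Thus $F(t,x)$ is nonempty, compact and convex.

It is also Lipschitzian in $x$ with rank $4\kappa(t)$. To see this, let $u\in F(t,x)$, $R=c\kappa(t)$ and $d=\kappa(t)|x-x'|$. Choose $u',u_0\in E(t,x')$ with $|u'-u|\le d$ and $|u_0-\bar u(t)|\le R/2$. Then $(Ru'+2du_0)/(R+2d)$ lies in $F(t,x')$ and is within $4d$ of $u$.

Extend $F(t,\cdot)$ to $\mathbb R^n$ by composing it with the projection onto $\bar x(t)+(c/2)\mathbb B$. Let $h(t,x,\cdot)$ be the support function of $F(t,x)$. In the next lemma, $t$ is a fixed time at which (H4) holds and $c\kappa<\delta$, and it is suppressed.

**LEMMA 3.2.** *Let $\bar q$ be normal to $E(\bar x)$ at $\bar u$, and let $(-w,u)$ be a limit of gradients of $h$ at points tending to $(\bar x,\bar q)$. Then $u\in F(\bar x)$, $|w|\le4\kappa|\bar q|$, and $(w,\bar q)\in N_{\operatorname{epi}L}(\bar x,u)$. If $\bar q=(p,-1)$ and $u=(v,r)$, then also $(-w,v)\in\partial H(\bar x,p)$.*

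*Proof.* We begin with two observations, for $|x-\bar x|<c/2$ and $u\in F(x)$.

First, if $(w,q')\in N_{\operatorname{epi}L}(x,u)$, then $q'$ is normal to the convex set $E(x)$ at $u$. This is clear for regular normals. It survives limits because, by (H4), every point of $E(x)$ near $u$ is a limit of points of $E(x_i)$ whenever $x_i\to x$.

Second, suppose $\nu\in N_D(u)$ and $q-\nu$ is normal to $E(x)$ at $u$. Since $\langle\nu,u-\bar u\rangle=c\kappa|\nu|$, testing $q-\nu$ against the point in (3.1) gives

$$\tfrac12c\kappa|\nu|\le\langle q,u-\bar u\rangle+\kappa|x-\bar x|\,|q|.\tag{3.2}$$

With $q=0$, these observations verify the qualification condition in the rule for normals to an intersection [21, Theorem 6.42]. Hence
$$N_{\operatorname{gph}F}(x,u)\subseteq N_{\operatorname{epi}L}(x,u)+\big(\{0\}\times N_D(u)\big).$$

Now let $h$ have gradient $(-w,u)$ at $(x,q)$. Then $u\in F(x)$, $h(x,q)=\langle q,u\rangle$ and $|w|\le4\kappa|q|$. For $u'\in F(x')$,
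$$\langle w,x'-x\rangle+\langle q,u'-u\rangle\le\langle w,x'-x\rangle+h(x',q)-h(x,q)=o(|x'-x|).$$
So $(w,q)\in N_{\operatorname{gph}F}(x,u)$, and therefore $(w,q-\nu)\in N_{\operatorname{epi}L}(x,u)$ for some $\nu\in N_D(u)$. As $(x,q)\to(\bar x,\bar q)$, we have $\langle q,u-\bar u\rangle=h(x,q)-\langle q,\bar u\rangle\to0$. Thus $\nu\to0$ by (3.2), and the first three assertions follow.

If $\bar q=(p,-1)$, write $q-\nu=\theta(p',-1)$, where $\theta\to1$ and $p'\to p$. For $x'$ near $x$ and all $\pi\in\mathbb R^n$,
$$h(x',q+\theta(\pi,0))\le\theta H(x',p'+\pi)+\langle\nu,u\rangle,$$
with equality at $(x',\pi)=(x,0)$. Hence $(-w/\theta,v)\in\hat\partial H(x,p')$, where $v$ is the velocity component of $u$. Moreover $H(x,p')\to h(\bar x,\bar q)=H(\bar x,p)$. The last assertion follows. $\square$

**Smoothing.** Fix a smooth probability density $\varphi$ on $\mathbb R^n$ supported in the open unit ball, and a sequence $\eta_k\downarrow0$. Fix also an exponent $s\ge2$, whose value matters only in Section 7. For $q=(p,q_0)\in\mathbb R^n\times\mathbb R$ put
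$$h_k(t,x,q):=\int h(t,x+\eta_ky,q)\varphi(y)\,dy,\qquad g_k:=h_k+4\kappa(t)\eta_k|q|+q_0|x-\bar x(t)|^s.$$
Since $|h_k-h|\le4\kappa\eta_k|q|$, the function $g_k(t,x,\cdot)$ is the support function of a compact convex set $G_k(t,x)$ with

$$F(t,x)\subseteq G_k(t,x)-(0,|x-\bar x(t)|^s)\subseteq F(t,x)+8\kappa(t)\eta_k\mathbb B.\tag{3.3}$$

Minimize $l(x(a),x(b))+y(b)-y(a)$ over the arcs with $(\dot x,\dot y)\in G_k(t,x)$ and $\|x-\bar x\|_\infty\le c/2$. By compactness of trajectories [5, Theorem 3.1.7], there is a solution $(x_k,y_k)$ with $y_k(a)=0$. Its cost is at most $\Lambda[\bar x]$, by (3.3).

Along a subsequence, $(x_k,y_k)$ converges uniformly to an arc $(x,y)$ with $(\dot x,\dot y-|x-\bar x|^s)\in F(t,x)$. Then
$$\Lambda[x]+\int_a^b|x-\bar x|^s\,dt\le l(x(a),x(b))+y(b)\le\Lambda[\bar x].$$
Optimality of $\bar x$ forces $x=\bar x$ and $(\dot x,\dot y)=\bar u$. It follows that $l(x_k(a),x_k(b))\to l(\bar x(a),\bar x(b))$.

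For large $k$ the constraint on $\|x-\bar x\|_\infty$ is inactive, so Theorem 3.1 applies. Because $h_k$ is convex in $q$ and $\nabla_xh_k$ is continuous in $(x,q)$, we have $\operatorname{co}\partial h_k=\{\nabla_xh_k\}\times\partial_qh_k$. We obtain a nonzero arc $q_k=(p_k,-\sigma_k)$, with $\sigma_k\ge0$ constant, such that

$$\dot p_k=-\nabla_xh_k(t,x_k,q_k)+e_k,\qquad |e_k|=s\sigma_k|x_k-\bar x|^{s-1},\tag{3.4}$$

$$(\dot x_k,\ \dot y_k-|x_k-\bar x|^s)\in\partial_qh_k(t,x_k,q_k)+4\kappa\eta_k\mathbb B.\tag{3.5}$$

In addition, $(p_k(a),-p_k(b),-\sigma_k)$ is normal to $\operatorname{epi}l$ at the point determined by $x_k$.

Since $|\dot q_k|\le(4\kappa+sc^{s-1})|q_k|$, we may normalize so that $|q_k(a)|=1$. Along a further subsequence, $q_k\to q=(p,-\sigma)$ uniformly, and the derivatives of $q_k$, $x_k$, $y_k$ converge weakly in $L^1$. The set $\operatorname{co}\partial h_k(t,x,q)$ lies in the closed convex hull of the sets $\partial h(t,x',q)$ with $|x'-x|\le\eta_k$ [5, Theorem 2.7.2]. Mazur's lemma therefore gives

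$$(-\dot p(t),\bar u(t))\in\operatorname{co}\partial h(t,\bar x(t),q(t))\quad\text{a.e.}\tag{3.6}$$

Also $(p(a),-p(b),-\sigma)$ is normal to $\operatorname{epi}l$ at the point determined by $\bar x$.

By (3.6) and convexity in $q$, the vector $q(t)$ is normal to $F(t,\bar x(t))$ at $\bar u(t)$. It is then normal to $E(t,\bar x(t))$ there, since $\bar u(t)$ is interior to $D(t)$. The right side of (3.6) is the convex hull of the limits of gradients [5, Theorem 2.5.1], so Lemma 3.2 is applicable.

**The alternative.** Suppose the construction yields $\sigma=0$ for every admissible $c$. For each $c$ we then have an arc $p_c$ satisfying (b$^\infty$), with $|p_c(a)|=1$ and
$$\dot p_c(t)\in\operatorname{co}\big\{w:\ |w|\le4\kappa(t)|p_c(t)|,\ \ (w,p_c(t),0)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}(\bar x(t),u)\text{ for some }u\in F(t,\bar x(t))\big\}.$$
Along a sequence $c\downarrow0$, these arcs converge uniformly to a nonzero arc $p$, and their derivatives converge weakly in $L^1$. For fixed $t$ the sets in braces are uniformly bounded. Since $F(t,\bar x(t))$ shrinks to $\{\bar u(t)\}$, all their cluster points $w$ satisfy $(w,p(t))\in\partial^\infty L(t,\bar x(t),\dot{\bar x}(t))$. Mazur's lemma gives (a$^\infty$), and (b$^\infty$) passes to the limit.

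Otherwise fix $c$ with $\sigma>0$, and rescale so that $\sigma_k=\sigma=1$. Then (b) holds, and (a) follows from (3.6) and Lemma 3.2.

**The Poisson inclusion.** At regular times, (c) follows from (a) and Proposition 4.3 below. For nonsingular times, put
$$\tilde H(t,x,p):=h(t,x,(p,-1)).$$
This function is Lipschitzian on bounded sets of $(x,p)$, with integrable rank.

Let $t$ be nonsingular, and outside the null sets excluded so far. Then $\bar u(t)$ is the only maximizer in the definition of $\tilde H(t,\bar z(t))$. By continuity of $F(t,\cdot)$, all maximizers for $\tilde H(t,z)$ tend to $\bar u(t)$ as $z\to\bar z(t)$. Once they are interior to $D(t)$, they maximize over the whole convex set $E(t,x)$. Thus

$$\tilde H(t,\cdot)=H(t,\cdot)\ \text{ near }\bar z(t),\qquad \partial_p\tilde H(t,z)\to\{\dot{\bar x}(t)\}\ \text{ as }z\to\bar z(t).\tag{3.7}$$

In particular $H(t,\cdot)$ is Lipschitzian near $\bar z(t)$, with some rank $A(t)$. By (3.5) and (3.7), $\dot x_k(t)\to\dot{\bar x}(t)$.

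Let $K$ satisfy (2.1), and fix a positive integer $M$. Apply Lemma 4.1 to the arcs $z_k=(x_k,p_k)$, using the kernels of Lemma 4.2 with $\eta=\eta_k$ and $\gamma=M\eta_k$.

To estimate the remainder $R_k(t)$ in Lemma 4.1, use (4.1) and then Lemma 4.2, centred at $z_k(t)$, with $v=\dot x_k(t)$. By (3.4), the vector $w$ of that lemma is $\dot p_k(t)-e_k(t)$. We may take $\mu=\lambda\eta_k$ and $\mu'=\lambda M\eta_k$. By (3.7), we may take $\omega=\omega_k\to0$ and $\omega'=2\omega_k$. Hence
$$|R_k(t)|\le C\lambda\big(\omega_k+A(t)/M+2M\omega_k\big)+\lambda|e_k(t)|,$$
so that $\limsup_k|R_k(t)|\le C\lambda A(t)/M$. Letting $M\to\infty$ gives the upper bound in (1.4) at almost every nonsingular time. The lower bound follows on replacing $K$ by $-K$. This proves (c).

**The remaining assertions.** Apply (c) to $K=\langle d,p\rangle$ for all rational $d$. At almost every nonsingular time, it follows that $\dot p(t)$ lies in the convex hull of the limits of $-\nabla_xH(t,z)$ as $z\to\bar z(t)$.

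Suppose $\nabla H(t,x,p)=(-w,v)$. Then $(-w,v)\in\hat\partial H(t,x,p)$. The inequality $L(t,x',v')\ge\langle p,v'\rangle-H(t,x',p)$ is an equality at $(x,v)$, so also

$$(w,p)\in\hat\partial L(t,x,v).\tag{3.8}$$

As $(x,p)\to\bar z(t)$, (3.7) gives $(v,L(t,x,v))\to\bar u(t)$. Taking limits yields (1.1) and (1.2).

Suppose almost every time is nonsingular. Let $X(t,z)=J\nabla\tilde H(t,z)$ where this exists and $|z-\bar z(t)|<1$, and let $X=0$ elsewhere. By (3.7), conditions (c) and (c′) amount to conditions (i) and (ii) of Theorem 5.1 for $X$. (In passing from (ii) to (c′), add to $Z$ the points where $\nabla\tilde H$ does not exist.) They are therefore equivalent.

Finally, suppose $L$ takes only the values $0$ and $\infty$. Then $h(t,x,(p,-\sigma))=\tilde H(t,x,p)$ for every $\sigma\ge0$. Whatever the values of $\sigma_k$, (3.4) and (3.5) say that $(x_k,p_k)$ solves the Hamiltonian inclusion for the mollified $\tilde H$, with the errors shown there. In the limit, $(-\dot p,\dot{\bar x})\in\operatorname{co}\partial\tilde H(t,\bar z)$. The vector $(p(t),-1)$ is normal to $E(t,\bar x(t))$ at $\bar u(t)$, and $h$ is differentiable at $(x,(p,-1))$ wherever $\tilde H$ is differentiable at $(x,p)$. So Lemma 3.2 gives (a), and the proof of (c) is unchanged, even when $\sigma=0$. In that case $p\ne0$ and (b$^\infty$) holds. This completes the proof of Theorem 2.1.

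## 4. On Averages of Poisson Brackets.

This section and the next make no use of optimality, or of convexity in $p$. The field $J\nabla f$ of a Lipschitzian function $f$ is divergence free. So, for Lipschitzian $K$ and $f$ and a compactly supported Lipschitzian $\rho$,

$$\int\{K,f\}\rho=\int K\{f,\rho\}=-\int f\{K,\rho\}.\tag{4.1}$$

**LEMMA 4.1.** *Let $K$ be an observable. Let $z_k\to\bar z$ uniformly, with $|\dot z_k|$ bounded by one integrable function. Let $\rho_k$ be bounded probability densities whose supports shrink to $0$. Then for almost every $t$ such that $H(t,\cdot)$ is Lipschitzian near $\bar z(t)$,*
$$\frac d{dt}K(t,\bar z(t))\le\max\,[K,H](t,\bar z(t))+\limsup_kR_k(t),$$
*where*
$$R_k(t):=\int\big\langle\nabla K(t,z),\ \dot z_k(t)-J\nabla H(t,z)\big\rangle\,\rho_k(z-z_k(t))\,dz.$$

*Proof.* Put $I_k(t):=\int K(t,z_k(t)+\zeta)\rho_k(\zeta)\,d\zeta$. For almost every $\zeta$, Fubini's theorem shows that $K$ is differentiable at $(t,z_k(t)+\zeta)$ for almost every $t$. Hence $I_k$ is absolutely continuous, and
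$$\dot I_k(t)=\int\big(K_t(t,z)+\langle\nabla K(t,z),\dot z_k(t)\rangle\big)\rho_k(z-z_k(t))\,dz.$$
We have $|\dot I_k|\le m+\lambda|\dot z_k|$, and $I_k(t)\to K(t,\bar z(t))$. Fatou's lemma, applied on every subinterval, gives $\frac d{dt}K(t,\bar z(t))\le\limsup_k\dot I_k(t)$ almost everywhere. Finally, $\dot I_k(t)-R_k(t)$ is an average of $K_t+\{K,H\}$ over a set shrinking to $\bar z(t)$. $\square$

In the next lemma there is no time variable. We write $\varphi_\eta(x)=\eta^{-n}\varphi(x/\eta)$.

**LEMMA 4.2.** *Let $Q=\eta\mathbb B\times\gamma\mathbb B$, $\rho(x,p)=\varphi_\eta(x)\varphi_\gamma(p)$ and $v\in\mathbb R^n$. Suppose that on $Q$ the functions*
$$H(\cdot,p),\qquad H(x,\cdot)-\langle v,\cdot\rangle,\qquad H(x,\cdot)-H(0,\cdot)$$
*are Lipschitzian with ranks $A$, $\omega$, $\omega'$ respectively. Let $K$ be continuous on $Q$, with*
$$|K(x,p)-K(0,p)|\le\mu,\qquad|K(0,p)-K(0,0)|\le\mu'.$$
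*Put $w:=-\int\nabla_xH(x,0)\varphi_\eta(x)\,dx$. Then, with $C$ depending only on $n$ and $\varphi$,*
$$\Big|\int K\,\langle J\nabla H-(v,w),\nabla\rho\rangle\Big|\le C\Big[\mu\Big(\frac\omega\eta+\frac A\gamma\Big)+\mu'\frac{\omega'}\eta\Big].$$

*Proof.* The function multiplying $K$ is
$$f=\langle\nabla_pH-v,\nabla\varphi_\eta(x)\rangle\varphi_\gamma(p)-\langle\nabla_xH+w,\nabla\varphi_\gamma(p)\rangle\varphi_\eta(x).$$
Since $\|f\|_1\le C(\omega/\eta+A/\gamma)$, replacing $K(x,p)$ by $K(0,p)$ costs at most the first term of the estimate.

To integrate $f$ in $x$, put
$$d(p):=\int[H(x,p)-H(0,p)]\nabla\varphi_\eta(x)\,dx=-\int\nabla_xH(x,p)\varphi_\eta(x)\,dx.$$
The first expression shows that $d$ is Lipschitzian with rank $C\omega'/\eta$. The second shows that $d(0)=w$. Because $\int\nabla\varphi_\eta=0$, for almost every $p$ we have
$$\int f\,dx=\varphi_\gamma\operatorname{div}d+\langle d-w,\nabla\varphi_\gamma\rangle=\operatorname{div}\big((d-w)\varphi_\gamma\big).$$
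This function of $p$ has integral zero. Its $L^1$ norm is at most $C\omega'/\eta$, since $|d-w|\le C\omega'\gamma/\eta$ on $\gamma\mathbb B$. Its integral against $K(0,p)$ is therefore at most $C\mu'\omega'/\eta$ in absolute value. $\square$

For regular Hamiltonians, no special choice of adjoint arc is needed.

**PROPOSITION 4.3.** *Let $\bar z$ be any arc and $K$ an observable. Then* (1.4) *holds at almost every regular time at which $\dot{\bar z}(t)\in J\operatorname{co}\partial H(t,\bar z(t))$.*

*Proof.* Let $\mathcal G$ be the countable family of functions on $\mathbb R^{2n}$ that are maxima of finitely many rational linear forms and are positive away from $0$. For $g\in\mathcal G$, let $\rho^g$ be the probability density proportional to $(1-g)^+$. Apply Lemma 4.1 with $z_k=\bar z$ and $\rho_k(\zeta)=k^{2n}\rho^g(k\zeta)$, and discard the exceptional times for all $g\in\mathcal G$.

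Fix a remaining regular time with $\dot{\bar z}(t)=J\xi$ and $\xi\in\operatorname{co}\partial H(t,\bar z(t))$. Suppressing $t$, put
$$K_k(\zeta)=k[K(\bar z+\zeta/k)-K(\bar z)],\qquad H_k(\zeta)=k[H(\bar z+\zeta/k)-H(\bar z)]-\langle\xi,\zeta\rangle.$$
Then $K_k$ has Lipschitz rank $\lambda$, and $R_k=-\int\{K_k,H_k\}\rho^g$. By regularity, $H_k$ converges locally uniformly to a nonnegative sublinear function $g_0$.

For $\theta>0$, write
$$H_k=g-\theta|\cdot|+\big(H_k+\theta|\cdot|-g\big).$$
The first term contributes nothing to $R_k$, by (4.1), because $\{g,\rho^g\}=0$ almost everywhere. The second contributes at most $\lambda\theta$. Using (4.1) on the third, we get
$$\limsup_k|R_k|\le\lambda\theta+\lambda\|\nabla\rho^g\|_1\max_{\{g\le1\}}\big|g_0+\theta|\cdot|-g\big|.$$
Let $g\in\mathcal G$ tend to $g_0+\theta|\cdot|$ uniformly on $\mathbb B$. The sets $\{g\le1\}$ and the norms $\|\nabla\rho^g\|_1$ stay bounded, so the last term tends to zero. Now let $\theta\to0$. This gives the upper bound in (1.4), and $-K$ gives the lower bound. $\square$

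## 5. The Poisson Inclusion in Terms of Classical Trajectories.

Solutions of a convexified discontinuous equation are limits of approximate solutions when errors are allowed in the *argument* of the vector field; see Hájek [11]. The Poisson inclusion singles out those for which an additive error suffices. The proof uses a cost of travel along paths that avoid a null set, a device employed by De Cecco and Palmieri [9] and by Camilli and Siconolfi [3].

**THEOREM 5.1.** *Let $X\colon[a,b]\times\mathbb R^d\to\mathbb R^d$ be Lebesgue $\times$ Borel measurable, with $|X(t,z)|\le m_0(t)$ for an integrable $m_0$. For an arc $\bar z$, the following are equivalent.*

(i) *Every observable $K$ satisfies, for almost every $t$,*
$$\frac d{dt}K(t,\bar z(t))\le\operatorname*{ess\,lim\,sup}_{z\to\bar z(t)}\big(K_t+\langle\nabla K,X\rangle\big)(t,z).$$

(ii) *For every null set $Z\subset[a,b]\times\mathbb R^d$ there are arcs $z_k\to\bar z$ uniformly, with uniformly integrable derivatives, such that $(t,z_k(t))\notin Z$ and $\dot z_k(t)-X(t,z_k(t))\to0$ for almost every $t$.*

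*Proof.* (ii⇒i) Put $Y=K_t+\langle\nabla K,X\rangle$, and let $M_j(t)$ be the essential supremum of $Y(t,\cdot)$ over $|z-\bar z(t)|<1/j$. Let $Z$ consist of the points where $K$ is not differentiable, together with those where, for some $j$, both $|z-\bar z(t)|<1/j$ and $Y(t,z)>M_j(t)$. This set is null.

Take $z_k$ as in (ii). By Vitali's theorem, $\dot z_k-X(t,z_k)\to0$ in $L^1$. For fixed $j$ and large $k$,
$$\frac d{dt}K(t,z_k(t))\le M_j(t)+\lambda|\dot z_k(t)-X(t,z_k(t))|\quad\text{a.e.}$$
Integrate over an arbitrary subinterval and let $k\to\infty$. This gives $\frac d{dt}K(t,\bar z(t))\le M_j(t)$ almost everywhere, for every $j$.

(i⇒ii) We may take $Z$ to be Borel. A *chain* to $(t,\zeta)$ is a path $z$ on $[a,t]$, made of finitely many absolutely continuous pieces, with $(\tau,z(\tau))\notin Z$ for almost every $\tau$. Its cost is
$$\int_a^t\Big(|\dot z-X(\tau,z)|+\min\{1,|z-\bar z|\}\Big)d\tau$$
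plus the sizes of its jumps. The gaps between $\bar z(a)$ and $z(a+)$, and between $z(t-)$ and $\zeta$, count as jumps. Let $K(t,\zeta)$ be the infimum of these costs, with $K(a,\zeta)=|\zeta-\bar z(a)|$.

Almost every constant path is a chain, so $K$ is finite. It has Lipschitz rank $1$ in $\zeta$. For $t_1<t_2$,
$$-\int_{t_1}^{t_2}m_0\le K(t_2,\zeta)-K(t_1,\zeta)\le\int_{t_1}^{t_2}(m_0+1).$$
For the right inequality, extend a chain by resting at $\zeta$. This is allowed for almost every $\zeta$, and continuity covers the others. For the left inequality, stop a chain at $t_1$ and jump to $\zeta$. The size of this jump is at most the discarded cost plus $\int_{t_1}^{t_2}m_0$. Thus $K$ is an observable.

For each rational vector $v$, almost every line $\tau\mapsto\zeta+\tau v$ can be used to extend chains. Differentiating along these lines gives, at almost every $(t,z)$ and for all rational $v$,
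$$K_t+\langle\nabla K,v\rangle\le|v-X(t,z)|+|z-\bar z(t)|.$$
Letting $v\to X(t,z)$, we obtain $K_t+\langle\nabla K,X\rangle\le|z-\bar z(t)|$. By (i), $K(b,\bar z(b))\le K(a,\bar z(a))=0$. So there are chains on $[a,b]$ whose costs tend to zero.

Each interior jump can be removed. On a short interval $[t_1,t_2]$ around it, replace the chain by a broken line from $z(t_1)$ to $z(t_2)$, with a single vertex $\zeta$ at the middle time. By Fubini's theorem, for almost every $\zeta$ this line avoids $Z$ at almost all times. If the interval is short and $\zeta$ is near $z(t_1)$, its cost exceeds the size of the jump by as little as we please.

We thus obtain arcs $z_k$ with costs $\theta_k\to0$. They converge to $\bar z$ in measure and satisfy $|z_k(t)-z_k(t')|\le\theta_k+|\int_{t'}^tm_0|$, so they converge uniformly. Also $\dot z_k-X(t,z_k)\to0$ in $L^1$. A subsequence satisfies (ii). $\square$

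## 6. Problems with Singular Arcs.

The restriction on times in Theorem 2.1(c) cannot be dropped, even for fully convex problems with piecewise linear data.

**EXAMPLE 6.1.** Minimize $\int_0^1|x|\,dt$ subject to $|\dot x|\le1$ and $x(0)=x(1)=0$. The solution is $\bar x\equiv0$, and (H1)–(H4) hold. The degenerate conditions fail, because $L$ is Lipschitzian near $(0,0)$. Here $H=|p|-|x|$, and the maximum condition in (a) forces $p\equiv0$. Let
$$K(t,x,p)=|p+x|-|x|-t.$$
Off the lines $x=0$, $p=0$ and $p+x=0$,
$$\{K,H\}=\operatorname{sgn}(p+x)\,(\operatorname{sgn}x+\operatorname{sgn}p)-\operatorname{sgn}x\operatorname{sgn}p.$$
This equals $2-1$ when $xp>0$, and $0+1$ when $xp<0$. Hence $[K,H]\equiv\{0\}$. Yet $K(t,\bar z(t))=-t$.

Every time can nevertheless be made nonsingular by the familiar device of penalizing the velocity. Put
$$\hat L(t,x,v):=L(t,x,v)+\psi(t,v),\qquad\psi(t,v):=|v-\dot{\bar x}(t)|^2/\delta(t),$$
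and let $\hat H$ be the associated Hamiltonian. This gives a strengthening of (1.1) with no restriction on times. It includes Noether's theorem for Lipschitzian symmetries, with the invariance identity required only for almost every $(t,x)$.

**THEOREM 6.2.** *Under the hypotheses of Theorem* 2.1, *either the degenerate conditions hold, or some arc $p$ satisfies* (1.1) *almost everywhere, the transversality condition* (b), *and both of the following.*

(i) *For every observable $K$, one has $\frac d{dt}K(t,\bar z(t))\in[K,\hat H](t,\bar z(t))$ almost everywhere.*

(ii) *Let $V(t,x)\in\mathbb R^n$ and $W(t,x)\in\mathbb R$ be locally Lipschitzian. Suppose that for almost every $(t,x)\in\Omega$,*
$$\langle w,V\rangle+\langle\pi,V_t+\nabla_xV\,v\rangle=W_t+\langle\nabla_xW,v\rangle\qquad\forall v,\ \ \forall(w,\pi)\in\hat\partial L(t,x,v).$$
*Then $\langle p(t),V(t,\bar x(t))\rangle-W(t,\bar x(t))$ is constant.*

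*Proof.* The arc $\bar x$ remains optimal for $\hat L$, and (H1)–(H3) persist. To check (H4), suppress $t$ and let $(v,r)\in\operatorname{epi}\hat L(x,\cdot)$ be within $\delta/2$ of $\bar u$. Then $(v,r-\psi(v))\in E(x)$ is within $\delta$ of $\bar u$. It is therefore within $d=\kappa|x-x'|$ of some $(v',r')\in E(x')$. The point $(v',r'+\psi(v'))$ lies in $\operatorname{epi}\hat L(x',\cdot)$, and its distance from $(v,r)$ is at most
$$d+d(\delta+d)/\delta\le(2+2\varepsilon\|\kappa/\delta\|_\infty)\,d.$$
So (H4) holds with $\delta/2$ and a constant multiple of $\kappa$.

Along $\bar x$, the limiting and singular subgradients of $\hat L$ are those of $L$. Since $\hat L$ is strictly convex in $v$, Theorem 2.1 gives everything except (ii).

For (ii), take $K=\langle p,V\rangle-W$. Where $\nabla\hat H(t,x,p)=(-w,v)$, relation (3.8) for $\hat L$ gives $(w,p-\nabla_v\psi(t,v))\in\hat\partial L(t,x,v)$. The assumed identity then yields
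$$K_t+\{K,\hat H\}=\langle\nabla_v\psi(t,v),\ V_t+\nabla_xV\,v\rangle$$
at almost all such points. As $(x,p)\to\bar z(t)$ we have $v\to\dot{\bar x}(t)$, so the right side tends to zero. Now apply (i). $\square$

## 7. Application: First Integrals.

Call an observable $K$ a *first integral* if $K_t+\{K,H\}=0$ at almost every point where $\nabla H$ exists.

**COROLLARY 7.1.** (i) *If $p$ satisfies the normal conditions of Theorem* 2.1 *and almost every time is nonsingular or regular, then every first integral is constant along $(\bar x,p)$.*

(ii) *Let $H(t,x,p)=\max_{u\in U}\{\langle p,f(t,x,u)\rangle-\sigma f_0(t,x,u)\}$, where $\sigma\in\{0,1\}$, the set $U$ is compact, and $f$, $f_0$ and their derivatives in $x$ are continuous. Then every first integral is constant along every Pontryagin extremal with cost multiplier $\sigma$, whether or not the extremal is singular.*

*Proof.* Part (i) is immediate from (c). In (ii), $H(t,\cdot)$ is locally Lipschitzian and regular, and the gradient of the maximand at any maximizing $u$ is a subgradient of $H$ [5, Theorem 2.8.2]. So Proposition 4.3 applies at almost every time. $\square$

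Proposition 4.3 shows that for regular Hamiltonians, the Poisson inclusion excludes no solution of the Hamiltonian inclusion. Without regularity it can do so.

**EXAMPLE 7.2.** Let $\Gamma$ be the unit circle in $\mathbb R^2$. Choose pairwise disjoint closed discs, with centres $c_j$ and radii $r_j\to0$, that miss $\Gamma$ and accumulate exactly on $\Gamma$. Let $\Phi$ be a smooth function supported in the open unit disc, whose Hessian assumes each of the four values
$$\pm2\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\pm2\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Put $S(x)=\sum_jr_j^2\,\Phi((x-c_j)/r_j)$. Then $\nabla S$ is Lipschitzian and vanishes on $\Gamma$. Take
$$L=\tfrac12|v|^2+\langle\nabla S(x),v\rangle,\qquad H=\tfrac12|p-\nabla S(x)|^2,$$
and let $\bar x(t)=(\cos t,\sin t)$ on $[0,1]$, with both endpoints fixed.

The Weierstrass condition holds exactly when $p=\dot{\bar x}$, and then $H\equiv\frac12$ along the arc. The sets in braces in (1.1) and (1.2) contain $B\dot{\bar x}(t)$ for each of the four matrices $B$. These vectors have the form $\pm2e,\pm2e'$ with $e,e'$ orthonormal. Their convex hull contains the unit vector $\dot p(t)$, so (1.1) and (1.2) hold.

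However, both components of $p-\nabla S(x)$ are first integrals, and they are not constant along this arc. The degenerate conditions fail because $L$ is locally Lipschitzian. Theorem 2.1 therefore excludes $\bar x$.

We now lower the regularity of $K$. When $H$ is locally Lipschitzian in $z$, uniformly in $t$, call a continuous function $K$ on $\Omega\times\mathbb R^n$ a *weak first integral* if
$$K_t+\operatorname{div}_z(K\,J\nabla H)=0$$
in the sense of distributions. As with the conservation of energy in ideal fluids, treated by Constantin, E and Titi [7], a commutator estimate leads to a critical exponent.

**THEOREM 7.3.** *Assume* (H1)–(H3), *and let $\bar x$ be a Lipschitzian arc minimizing $\Lambda$ among the arcs with graph in $\Omega$. Let $0<\beta\le1$. Suppose that on bounded subsets of $\Omega\times\mathbb R^n$, uniformly in $t$, the functions $L$ and $H$ are finite and Lipschitzian in their last two arguments, and $\nabla_pH$ exists and satisfies*
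$$|\nabla_pH(t,x,p)-\nabla_pH(t,x',p')|\le C\big(|x-x'|+|p-p'|^\beta\big).$$
*Then there is an arc $p$ satisfying the normal conditions of Theorem* 2.1 *such that $K(t,\bar x(t),p(t))$ is constant for every weak first integral $K$ with*

$$|K(t,x,p)-K(t,x',p)|=o\big(|x-x'|^{1/(1+\beta)}\big)\tag{7.1}$$

*as $|x-x'|\to0$, uniformly on compact sets. For every $\beta\in(0,1]$, this assertion becomes false if $o$ is replaced by $O$.*

*Proof.* Hypothesis (H4) holds with constant $\kappa$ and $\delta$, and the degenerate conditions fail because $\partial^\infty L=\{0\}$. Carry out the construction of Section 3 with $s=1+1/\beta$, obtaining $z_k=(x_k,p_k)\to\bar z$ with $\sigma_k=1$. These arcs are Lipschitzian. Put $\gamma_k=\eta_k^{1/(1+\beta)}$. Below, $C$ denotes various constants independent of $k$ and $t$.

The point of $E(t,x)$ at which $H(t,x,p)$ is attained is $(\nabla_pH,\langle p,\nabla_pH\rangle-H)$. It is uniformly continuous in $(x,p)$ on bounded sets, uniformly in $t$, and it equals $\bar u(t)$ at $\bar z(t)$. Hence $\tilde H=H$ on a tube of fixed radius about $\bar z$.

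By (3.3) and the Lipschitz continuity of $L$,
$$L(t,x_k,\dot x_k)+|x_k-\bar x|^s\le\dot y_k+C\eta_k.$$
The cost of $(x_k,y_k)$ is at most $\Lambda[\bar x]\le\Lambda[x_k]$, so $\int|x_k-\bar x|^s\,dt\le C\eta_k$. By (3.4) and Hölder's inequality,

$$\int_a^b|e_k|\,dt\le C\eta_k^{(s-1)/s}=C\gamma_k.\tag{7.2}$$

Let $\rho_k(x,p)=\varphi_{\eta_k}(x)\varphi_{\gamma_k}(p)$ and $I_k(t)=\int K(t,z)\rho_k(z-z_k(t))\,dz$. The equation for $K$ extends by approximation to compactly supported Lipschitzian test functions. Testing it with $\chi(t)\rho_k(z-z_k(t))$, for $\chi\in C_c^\infty(a,b)$, shows that $I_k$ is absolutely continuous, with
$$\dot I_k(t)=\int K(t,z)\,\big\langle J\nabla H(t,z)-\dot z_k(t),\ \nabla\rho_k(z-z_k(t))\big\rangle\,dz.$$

Apply Lemma 4.2, centred at $z_k(t)$, with $v=\dot x_k(t)$ and $w=\dot p_k(t)-e_k(t)$. By (3.5) and the assumption on $\nabla_pH$, we may take
$$A=C,\qquad\omega=C(\eta_k+\gamma_k^\beta)\le C\eta_k/\gamma_k,\qquad\omega'=C\eta_k.$$
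Uniformly in $t$, we may take $\mu=\mu_k=o(\gamma_k)$ by (7.1), and $\mu'=\mu_k'\to0$ by continuity. Since $\int\nabla\rho_k=0$, the term containing $e_k$ is at most $C|e_k|(\mu_k+\mu_k')/\gamma_k$. Together with (7.2), this gives
$$\int_a^b|\dot I_k|\,dt\le C\big(\mu_k/\gamma_k+\mu_k+\mu_k'\big)\to0.$$
As $I_k(t)\to K(t,\bar z(t))$, the limit is constant.

For the last assertion, let $n=1$ and $r=1+\beta$, and take
$$L=|v|^s/s+|x|,\qquad H=|p|^r/r-|x|,$$
with both endpoints fixed at $0$. All the hypotheses hold for $\bar x\equiv0$, and (a) forces $p\equiv0$. Define
$$K_0(x,p)=\begin{cases}|p|&\text{if }xp\ge0,\\[2pt] 2\big((rH)^+\big)^{1/r}-|p|&\text{if }xp\le0.\end{cases}$$
The two formulas agree on the axes. So $K_0$ is continuous, and
$$|K_0(x,p)-K_0(x',p)|\le2\,(r|x-x'|)^{1/r}.$$

The function $((rH)^+)^{1/r}$ is locally absolutely continuous on lines parallel to the axes, and monotone in $|x|$ and in $|p|$. Hence $K_0\in W^{1,1}_{\rm loc}$. A function of $H$ has zero bracket with $H$, while $\{|p|,H\}=\operatorname{sgn}(xp)$. Thus $\{K_0,H\}=1$ almost everywhere. Because $J\nabla H$ is locally bounded and divergence free, $K=K_0-t$ is a weak first integral. It satisfies (7.1) with $O$ in place of $o$, and it equals $-t$ along $\bar z$. $\square$

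Theorem 7.3 applies with $\beta=1$ to mechanical Lagrangians
$$\tfrac12\langle G(t,x)v,v\rangle+\langle B(t,x),v\rangle-U(t,x)$$
whose coefficients are bounded, measurable in $t$ and uniformly Lipschitzian in $x$, with $G$ uniformly positive definite. Along a Lipschitzian minimizer, every weak first integral that is Hölder continuous in the position with exponent greater than $1/2$ is then conserved. At the exponent $1/2$, conservation already fails for $L=\frac12v^2+|x|$.

## REFERENCES

[1] L. Ambrosio, *Transport equation and Cauchy problem for BV vector fields*, Invent. Math., 158 (2004), pp. 227–260.

[2] F. Bouchut, *Renormalized solutions to the Vlasov equation with coefficients of bounded variation*, Arch. Ration. Mech. Anal., 157 (2001), pp. 75–90.

[3] F. Camilli and A. Siconolfi, *Hamilton-Jacobi equations with measurable dependence on the state variable*, Adv. Differential Equations, 8 (2003), pp. 733–768.

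[4] F. Cardin and C. Viterbo, *Commuting Hamiltonians and Hamilton-Jacobi multi-time equations*, Duke Math. J., 144 (2008), pp. 235–284.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[7] P. Constantin, W. E and E. S. Titi, *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Comm. Math. Phys., 165 (1994), pp. 207–209.

[8] A. Davini and M. Zavidovique, *Weak KAM theory for nonregular commuting Hamiltonians*, Discrete Contin. Dyn. Syst. Ser. B, 18 (2013), pp. 57–94.

[9] G. De Cecco and G. Palmieri, *Integral distance on a Lipschitz Riemannian manifold*, Math. Z., 207 (1991), pp. 223–243.

[10] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.

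[11] O. Hájek, *Discontinuous differential equations I*, J. Differential Equations, 32 (1979), pp. 149–170.

[12] A. D. Ioffe, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[13] A. D. Ioffe, *On generalized Bolza problem and its application to dynamic optimization*, J. Optim. Theory Appl., 182 (2019), pp. 285–309.

[14] C. Lange, A. Lytchak and C. Sämann, *Lorentz meets Lipschitz*, arXiv:2009.08834, 2020.

[15] P. D. Loewen and R. T. Rockafellar, *Optimal control of unbounded differential inclusions*, SIAM J. Control Optim., 32 (1994), pp. 442–470.

[16] P. D. Loewen and R. T. Rockafellar, *New necessary conditions for the generalized problem of Bolza*, SIAM J. Control Optim., 34 (1996), pp. 1496–1511.

[17] M. Motta and F. Rampazzo, *Nonsmooth multi-time Hamilton-Jacobi systems*, Indiana Univ. Math. J., 55 (2006), pp. 1573–1614.

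[18] M. Palladino and R. B. Vinter, *Regularity of the Hamiltonian along optimal trajectories*, SIAM J. Control Optim., 53 (2015), pp. 1892–1919.

[19] F. Rampazzo and H. J. Sussmann, *Commutators of flow maps of nonsmooth vector fields*, J. Differential Equations, 232 (2007), pp. 134–175.

[20] R. T. Rockafellar, *Equivalent subgradient versions of Hamiltonian and Euler-Lagrange equations in variational analysis*, SIAM J. Control Optim., 34 (1996), pp. 1300–1314.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] H. J. Sussmann, *Symmetries and integrals of motion in optimal control*, Banach Center Publ., 32 (1995), pp. 379–393.

[23] R. B. Vinter and H. Zheng, *The extended Euler-Lagrange condition for nonconvex variational problems*, SIAM J. Control Optim., 35 (1997), pp. 56–77.

[24] J. Warga, *Necessary conditions without differentiability assumptions in optimal control*, J. Differential Equations, 18 (1975), pp. 41–62.
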